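\documentclass{ifacconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib,enumitem,amsmath,amssymb,mathtools,bm}
\usepackage[ruled,vlined,linesnumbered,algo2e]{algorithm2e}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\On}{\mathrm{O}(n)}
\newcommand{\SOn}{\mathrm{SO}(n)}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Int}[1]{\operatorname{int}(#1)}
\newcommand{\ellipsoid}[2]{\operatorname{E}(#1,#2)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\qed}{$\blacksquare$}

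\begin{document}
\begin{frontmatter}
\title{A Polynomial-Time Method to Verify the Inclusion of Ellipsoids up to Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when an $n$-dimensional ellipsoid can be turned about a fixed pivot so that it fits inside another one, both centers being arbitrary. The answer is a comparison of the two scalar dual functions that are used to test inclusion in a ball, continued beyond their poles. We then show how to decide whether two admissible orientations can be joined by a continuous rotation that never touches the container. Although the motion has $n(n-1)/2$ degrees of freedom, both questions are decided exactly in time polynomial in $n$ and in the bit size of the data. The method rests on a topological theorem: the orthogonal solutions of a strict quadratic matrix inequality, if there are any, have the homotopy type of an iterated sphere bundle, whose fibers are read from the inertia of a pencil. We also obtain the homotopy type of the space of all rigid placements of an ellipsoid inside another, and we give an application to feedback design.
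\end{abstract}
\end{frontmatter}

\section{Introduction}
Ellipsoids describe invariant sets and uncertainties in control \citep{boyd}, and moving bodies and free space in robotics \citep{ruan}. A basic operation in both fields is to check that an ellipsoid $\cE\subset\R^n$ lies in another ellipsoid $\cE_0$. \citet{calbert} perform this check by mapping $\cE_0$ to the unit ball and maximizing a scalar rational function $\ell$ attached to $\cE$, to the right of its last pole.

The function $\ell$ does not change when $\cE$ is rotated about the origin. If $\cE_0$ is kept as a general ellipsoid, comparing the functions of $\cE$ and $\cE_0$ therefore cannot decide inclusion. One may ask whether it decides \emph{inclusion up to rotation}, that is, the existence of an orthogonal $\m R$ with $\m R\cE\subseteq\cE_0$. One may also ask which of the admissible orientations can be reached from one another. Our contributions are the following:
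\begin{itemize}[leftmargin=*]
\item we show that the two functions, with all their branches, do decide inclusion up to an orthogonal map (Theorem~\ref{th:test}).
\item we determine the homotopy type of the set of orthogonal solutions of any strict quadratic matrix inequality of the form \eqref{eq:qmi}, and a complete invariant of its components (Theorem~\ref{th:qmi}). The diagonal case gives the homotopy type of the space of rigid placements of $\cE$ in $\cE_0$ (Corollary~\ref{cor:free}).
\item we decide in polynomial time, with the dimension as part of the input, whether an admissible rotation exists and whether two given ones are joined by a contact-free motion (Theorem~\ref{th:algo}). No genericity is assumed.
\item we show that the existence problem becomes NP-hard for two simultaneous inclusions (Proposition~\ref{prop:hard}).
\end{itemize}

\textbf{Literature Review:}
For a fixed orientation, inclusion is a linear matrix inequality (LMI) in one multiplier \citep{boyd,polik}. The motions of an $n$-ellipsoid inside another were studied by \citet{ruan}, who construct convex subsets of the allowable motions and obtain lower bounds on their volume. General exact motion planners \citep{schwartz,canny} apply to our problem, but their cost is at least exponential in the number of degrees of freedom.

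On the algebraic side, the closest result is that of \citet[Thm.~3.1]{lisze}. They express the largest dimension of a common isotropic subspace of two Hermitian forms through the inertia of their pencil. For real smooth intersections of two quadrics, the corresponding inertia invariant is studied by \citet{krasnov} and \citet{jisuzuki}. The solvability criterion in part (1) of Theorem~\ref{th:qmi} should be seen as a real variant of the result of Li and Sze, and we follow them in splitting the pencil by congruence. The new content of that theorem is in parts (2) and (3). The principle that inertia governs topology is known for quadratic inequalities in a \emph{vector} unknown; see \citet{agrachev} and the references therein.

Our proofs also use the continuous QR algorithm, or Toda flow \citep{symes,deift}, the spectral order of \citet{olson}, and the compound-matrix argument of \citet{gantmacher}. The model spaces $\cY$ below are real frame versions of the partition varieties of \citet{ding}. We are not aware of an earlier exact test for inclusion up to rotation with arbitrary centers, or of a polynomial-time connectivity test.

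\textbf{Notations:}
For a real symmetric $\m M$, we write $\nu_+(\m M)$ and $\nu_-(\m M)$ for the numbers of its positive and negative eigenvalues, and $\lambda_{\min}(\m M)$ for the least one. Its \emph{positive eigenspace} is spanned by the eigenvectors with positive eigenvalues. The entrywise product is $\circ$. The orthogonal and special orthogonal groups are $\On$ and $\SOn$. \emph{Components} are connected components, which for semialgebraic sets are path components. An \emph{iterated sphere bundle} is obtained from a point by finitely many fiber bundles whose fibers are spheres $S^j$, $j\ge0$.

\textbf{Outline:}
Section~\ref{sec:prelim} states the problem and collects auxiliary facts. Section~\ref{sec:main} proves the topological theorem and the test. Section~\ref{sec:algo} contains the algorithm, its complexity, and examples.

\section{Preliminary Results}\label{sec:prelim}
\subsection{The Inclusion of Ellipsoids up to Rotation}
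For $\m P\succ\m 0$, let
\[
\ellipsoid{\vect c}{\m P}=\{\vect x\in\R^n:(\vect x-\vect c)^\top\m P(\vect x-\vect c)\le1\}.
\]
We fix $\cE=\ellipsoid{\vect c}{\m P}$ and $\cE_0=\ellipsoid{\vect c_0}{\m P_0}$ and take the pivot as the origin. The set of contact-free orientations is
\[
\cX\coloneqq\{\m R\in\On:\m R\cE\subset\Int{\cE_0}\}.
\]
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\m P$, and let $\bar c_i$ be the coordinates of $\vect c$ in a corresponding orthonormal eigenbasis. For all real $s\notin\{1/\lambda_1,\dots,1/\lambda_n\}$, put
\[
\ell(s)\coloneqq-s-\sum_{i=1}^n\bar c_i^2\frac{\lambda_is}{\lambda_is-1}.
\]
Completing squares shows that $\ell(s)$ is the stationary value of
\begin{equation}\label{eq:lagr}
\vect x\mapsto s\big((\vect x-\vect c)^\top\m P(\vect x-\vect c)-1\big)-\|\vect x\|^2 .
\end{equation}
By \citet[Thm.~1]{calbert}, $\cE$ lies in the unit ball exactly when $\sup_{s>1/\lambda_1}\ell(s)\ge-1$. To keep track of the other branches, we define
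\[
N(s)\coloneqq\#\{i:\lambda_is>1\},\quad \Theta(s)\coloneqq\pi N(s)+\arctan\ell(s).
\]
The functions $\ell_0,N_0,\Theta_0$ are defined likewise from $\cE_0$.

\subsection{A matrix pencil approach}
Consider the quadratic form
\[
f(\vect x,w)=(\vect x-w\vect c)^\top\m P(\vect x-w\vect c)-w^2
\]
and its analogue $f_0$ for $\cE_0$. In the variables $(\vect x,w,\vect y)$, the form
$\beta f(\vect x,w)-f_0(\vect y,w)-t(\|\vect x\|^2-\|\vect y\|^2)$
has the matrix
\[
\m K(\beta,t)=\begin{pmatrix}
\beta\m P-t\m I&-\beta\m P\vect c&\m 0\\
-\beta\vect c^\top\m P&\rho(\beta)&\vect c_0^\top\m P_0\\
\m 0&\m P_0\vect c_0&t\m I-\m P_0
\end{pmatrix},
\]
where $\rho(\beta)=\beta f(\vect 0,1)-f_0(\vect 0,1)$. For $\m R\in\On$, let $\m L_{\m R}$ be the matrix of $(\vect x,w)\mapsto(\vect x,w,\m R\vect x)$. Then
\[
\m F_{\m R}(\beta)\coloneqq\m L_{\m R}^\top\m K(\beta,t)\m L_{\m R}
\]
is affine in $\beta$ and independent of $t$. We set
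\[
\cX_\beta\coloneqq\{\m R\in\On:\m F_{\m R}(\beta)\succ\m 0\}.
\]

\begin{lemma}\label{lem:S}
We have $\m R\cE\subseteq\cE_0$ if and only if $\m F_{\m R}(\beta)\succeq\m 0$ for some $\beta\in(0,1]$. Moreover, $\cX=\bigcup_{0<\beta<1}\cX_\beta$.
\end{lemma}
\begin{pf}
By the S-lemma \citep[Thm.~2.2]{polik}, the inclusion holds exactly when $\beta f(\vect x,w)-f_0(\m R\vect x,w)$ is a nonnegative form for some $\beta\ge0$. By compactness, $\m R\in\cX$ exactly when $f_0(\m R\vect x,w)+\epsilon(\|\vect x\|^2+w^2)\le0$ on the cone $\{f\le0\}$ for some $\epsilon>0$. The same lemma turns this into $\m F_{\m R}(\beta)\succ\m 0$. Taking $w=0$ gives $\beta>0$. Taking $(\vect x,w)=(\vect c,1)$ gives $\beta\le-f_0(\m R\vect c,1)\le1$, and the first inequality is strict in the definite case.\hfill\qed
\end{pf}

The next lemma compares the orientations of maximal positive subspaces.

\begin{lemma}\label{lem:frames}
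Let $\m K$ be symmetric with $\nu_+(\m K)=p$, and let the columns of $\m W$ be an orthonormal basis of its positive eigenspace. Suppose that $\m G,\m G'$ have $p$ columns, $\m G^\top\m K\m G\succ\m 0$ and $\m G'^\top\m K\m G'\succ\m 0$. Then $\det(\m G^\top\m K\m G')$ and $\det(\m W^\top\m G)\det(\m W^\top\m G')$ are nonzero and have the same sign.
\end{lemma}
\begin{pf}
If $\m G^\top\m K\m G'\vect v=\vect 0$ with $\vect v\ne\vect 0$, then $\m G'\vect v$ and the columns of $\m G$ span a space of dimension $p+1$ on which $\m K$ is positive definite. This is impossible, so the first determinant is nonzero. Now multiply $\m G$ and $\m G'$ on the left by $\m W\m W^\top+\theta(\m I-\m W\m W^\top)$, with $\theta$ decreasing from $1$ to $0$. The hypotheses persist, so the determinant keeps its sign. At $\theta=0$ it equals $\det(\m W^\top\m G)\det(\m W^\top\m K\m W)\det(\m W^\top\m G')$.\hfill\qed
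\end{pf}

We also need two standard topological facts.

\begin{lemma}\label{lem:top}
Let $\mathcal M$ be $\R$ or $\On$. Let $\cT\subseteq\mathcal M\times(0,1)$ be open, with projection $\mathcal U\subseteq\mathcal M$, and suppose that its fiber over each point of $\mathcal U$ is an interval.
\begin{enumerate}
\item The projection $\cT\to\mathcal U$ is a homotopy equivalence.
\item If $\cT$ is semialgebraic and its slices $\mathcal U_\epsilon=\{x:(x,\epsilon)\in\cT\}$ grow as $\epsilon$ decreases, then $\mathcal U_\epsilon\hookrightarrow\mathcal U$ is a homotopy equivalence for all small $\epsilon>0$.
\end{enumerate}
\end{lemma}
\begin{pf}
A partition of unity glues constant local sections into a continuous section, onto which $\cT$ retracts linearly along the fibers. This gives (1). By the triviality theorem of \citet{hardt}, the part of $\cT$ over some interval $(0,\epsilon_0)$ is homeomorphic to a product, compatibly with the projection to $(0,\epsilon_0)$. Each slice is therefore a deformation retract of that part. Since that part still projects onto $\mathcal U$, (2) follows from (1).\hfill\qed
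\end{pf}

\section{Main results}\label{sec:main}
\subsection{A Test for the Inclusion up to Rotation}
We begin with the inequality that describes concentric ellipsoids. The key observation is that the continuous QR algorithm never decreases its margin.

\begin{proposition}\label{prop:diag}
Let $\m A=\diag(a_i)$ and $\m B=\diag(b_j)$ have nondecreasing real entries. Put $h_i=\#\{j:b_j<a_i\}$ and
\begin{align*}
\mathcal U&=\{\m R\in\On:\m A\succ\m R^\top\m B\m R\},\\
\cY&=\{\m R\in\On:R_{ji}=0\text{ whenever }j>h_i\}.
\end{align*}
Then $\mathcal U\ne\emptyset$ if and only if $h_i\ge i$ for all $i$. In that case:
\begin{enumerate}
\item $\cY$ is an iterated sphere bundle with fibers $S^{h_i-i}$, it lies in $\mathcal U$, and $\cY\hookrightarrow\mathcal U$ is a homotopy equivalence;
\item the leading principal minors of $\m R$ of the orders $i$ with $h_i=i$ do not vanish on $\mathcal U$, and each choice of their signs defines exactly one component of $\mathcal U$.
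\end{enumerate}
\end{proposition}
\begin{pf}
Let $H_i$ be spanned by the first $h_i$ coordinate vectors. For $\m R\in\mathcal U$, let $V_i$ be spanned by the first $i$ columns of $\m R$. Every nonzero $\vect v\in V_i$ satisfies $\vect v^\top\m B\vect v<a_i\|\vect v\|^2$. Hence
\begin{equation}\label{eq:transv}
V_i\cap H_i^\perp=\{\vect 0\}.
\end{equation}
This gives $h_i\ge i$, and the nonvanishing of the minors in (2).

Assume from now on that $h_i\ge i$ for all $i$. An element of $\cY$ is built by choosing, for $i=1,\dots,n$, a unit vector of $H_i$ orthogonal to the previous columns, all of which lie in $H_i$. This is the bundle structure.

Put $\delta=\min_i(a_i-b_{h_i})>0$. For $\m R\in\cY$ and any $\tau\in\R$, the spectral projector of $\m R\m A\m R^\top$ on $(-\infty,\tau]$ is dominated by that of $\m B+\delta\m I$. Integrating their difference over $\tau$ gives $\m R\m A\m R^\top\succeq\m B+\delta\m I$. Thus $\emptyset\ne\cY\subseteq\mathcal U$.

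\emph{A flow that preserves $\mathcal U$.} For $s\ge0$, factor $e^{-s\m B}\m R=\m Q(s)\m U(s)$, with $\m Q$ orthogonal and $\m U$ upper triangular with positive diagonal. The map $\m R\mapsto\m Q(s)$ preserves $\cY$. Put
\[
\m S=\m Q\m A\m Q^\top-\m B,\quad \m C=\m Q^\top\m S\m Q,\quad \bm\Omega=\m Q^\top\dot{\m Q}.
\]
Differentiating the factorization gives $\m C-\m A=\bm\Omega+\dot{\m U}\m U^{-1}$. The skew-symmetric matrix $\bm\Omega$ therefore has entries $\Omega_{ij}=C_{ij}$ for $i>j$. It follows that, for all $i,j$,
\[
(\m Q^\top\dot{\m S}\m Q)_{ij}=\Omega_{ij}(a_j-a_i)=-|a_i-a_j|\,C_{ij}.
\]
With $\bm\Gamma_\epsilon=(e^{-\epsilon|a_i-a_j|})_{ij}$ for $\epsilon>0$, this reads
\[
\m Q(s)^\top\m S(s+\epsilon)\m Q(s)=\bm\Gamma_\epsilon\circ\m C(s)+\mathcal O(\epsilon^2).
\]
The matrix $\bm\Gamma_\epsilon$ has unit diagonal. It is positive semidefinite because $e^{-|x|}$ is the characteristic function of the Cauchy distribution. The Schur product theorem, applied to $\m C-\lambda_{\min}(\m C)\m I$, gives $\lambda_{\min}(\bm\Gamma_\epsilon\circ\m C)\ge\lambda_{\min}(\m C)$. So the continuous function $\lambda_{\min}(\m S(s))$ has nonnegative lower right derivative, and is nondecreasing. The flow preserves $\mathcal U$.

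\emph{Convergence to $\cY$.} Let $\m R$ range over a compact subset of $\mathcal U$. By \eqref{eq:transv}, the norm of the $H_i^\perp$-part of any $\vect v\in V_i$ is at most a constant times that of its $H_i$-part. Applying $e^{-s\m B}$ multiplies this ratio by at most $e^{-\delta s}$. The $i$-th column of $\m Q(s)$ is a unit vector of $e^{-s\m B}V_i$, so $\m Q(s)$ approaches $\cY$ uniformly.

Consequently, the flow carries any map of a disk into $\mathcal U$, with boundary in $\cY$, into a tubular neighborhood of $\cY$ in $\mathcal U$, while keeping the boundary in $\cY$. This includes disks of dimension zero. The inclusion is thus a weak homotopy equivalence, and Whitehead's theorem gives (1).

Finally, the indices with $h_i=i$, among which is $n$, split every $\m R\in\cY$ into diagonal blocks. Within a block all the fibers are connected except the last, whose two points give the two values of the determinant of the block. The components of $\cY$ are thus indexed by these determinants, and (2) follows from (1).\hfill\qed
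\end{pf}

We now allow terms that are linear in $\m R$. For any symmetric $\m M$ of size $2n$, let
\begin{equation}\label{eq:qmi}
\mathcal U(\m M)\coloneqq\{\m R\in\On:\m G_{\m R}^\top\m M\m G_{\m R}\succ\m 0\},\quad
\m G_{\m R}=\begin{pmatrix}\m I\\ \m R\end{pmatrix}.
\end{equation}
With $\m J=\diag(\m I_n,-\m I_n)$, define
\[
\kappa(t)\coloneqq\nu_+(\m M-t\m J)-n,\qquad \cZ\coloneqq\{t\in\R:\kappa(t)=0\}.
\]
The function $\kappa$ is lower semicontinuous and piecewise constant, and it vanishes for $|t|>\|\m M\|$. For $j\ge0$, let $m_j$ be the number of components of $\{t:\kappa(t)>j\}$. If $\kappa\ge0$, then $\cZ$ has $m_0+1$ components.

\begin{theorem}\label{th:qmi}
Let $\m M$ be any real symmetric matrix of size $2n$.
\begin{enumerate}
\item $\mathcal U(\m M)\neq\emptyset$ if and only if $\kappa(t)\ge0$ for all $t\in\R$.
\item In that case, $\mathcal U(\m M)$ is homotopy equivalent to an iterated sphere bundle with exactly $m_j$ fibers $S^j$ for each $j\ge0$, and it has $2^{m_0}$ components.
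\item For $\m R,\m R'\in\mathcal U(\m M)$, the polynomial
\[
\Delta(t)=\det\big(\m G_{\m R}^\top(\m M-t\m J)\m G_{\m R'}\big)
\]
has no zero on $\cZ$ and is positive on the leftmost component of $\cZ$. It is positive on all of $\cZ$ if and only if $\m R$ and $\m R'$ lie in the same component of $\mathcal U(\m M)$.
\end{enumerate}
\end{theorem}
\begin{pf}
Since $\m G_{\m R}^\top\m J\m G_{\m R}=\m 0$, the condition in (1) is necessary. By Lemma~\ref{lem:frames}, $\Delta$ has no zero on $\cZ$. Its sign there depends only on the components containing $t$, $\m R$ and $\m R'$, and it is positive when $\m R=\m R'$. We prove the remaining assertions in three steps.

\emph{Step 1: diagonal matrices.} Let $\m M=\diag(\m A,-\m B)$, with $\m A,\m B$ as in Proposition~\ref{prop:diag}. Then
\[
\kappa(t)=\#\{j:b_j<t\}-\#\{i:a_i\le t\},
\]
so $\kappa\ge0$ exactly when $h_i\ge i$ for all $i$. A point $a$ is the right endpoint of a component of $\{\kappa>j\}$ exactly when $\kappa(a^-)>j\ge\kappa(a)$. This means that $j=h_i-i$ for an index $i$ with $a_i=a$, and such an index is unique. Hence $m_j=\#\{i:h_i-i=j\}$, and (1) and (2) follow from Proposition~\ref{prop:diag}.

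For very negative $t$, the positive eigenspace of $\m M-t\m J$ is the $\vect x$-space, and Lemma~\ref{lem:frames} gives $\Delta(t)>0$. Each other component of $\cZ$ contains exactly one point $a_i$ with $h_i=i$. At that point the positive eigenspace has the coordinates $x_{i+1},\dots,x_n,y_1,\dots,y_i$. By Lemma~\ref{lem:frames}, $\Delta(a_i)$ has the sign of the product of the leading principal minors of order $i$ of $\m R$ and $\m R'$. Proposition~\ref{prop:diag} now gives (3).

\emph{Step 2: $\m J\m M$ has distinct complex eigenvalues.} We first check that the theorem is invariant under $\m M\mapsto\m T^\top\m M\m T$ when $\m T^\top\m J\m T=\m J$. The function $\kappa$ is unchanged. The ranges of the $\m G_{\m R}$ are exactly the $n$-dimensional subspaces on which $\m J$ vanishes. Hence $\m T\m G_{\m R}=\m G_{\phi(\m R)}\m C_{\m R}$, where $\m C_{\m R}=\m T_{11}+\m T_{12}\m R$ and $\phi$ is a homeomorphism from $\mathcal U(\m T^\top\m M\m T)$ onto $\mathcal U(\m M)$.

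The matrix $\m C_{\m R}$ is invertible on the whole convex set $\|\m R\|\le1$. Indeed, if $\m T(\vect x,\m R\vect x)=(\vect 0,\vect y)$, then $-\|\vect y\|^2=\|\vect x\|^2-\|\m R\vect x\|^2\ge0$, so $\vect y=\vect 0$ and $\vect x=\vect 0$. Therefore $\det\m C_{\m R}\det\m C_{\m R'}>0$, and the sign of $\Delta$ is unchanged too.

Since $\m J\m M$ is self-adjoint for $\m J$, its real eigenlines and the real planes of its conjugate eigenvalue pairs are mutually orthogonal for both forms. On such a plane $\m J$ is indefinite. In suitable coordinates the forms are then $pq$ and $\alpha pq+\gamma_1p^2+\gamma_2q^2$, with $\gamma_1\gamma_2<0$ because the eigenvalues are not real. Rescaling and possibly exchanging $p,q$, we get $\gamma_1=-\gamma_2=\gamma>0$.

Put $p=x+y$ and $q=x-y$. After a change of variables preserving $\m J$, the form $\m M$ is the direct sum of a form as in Step~1 and of blocks
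\begin{equation}\label{eq:block}
\alpha(x^2-y^2)+\gamma\big((x+y)^2-(x-y)^2\big),\qquad\gamma>0.
\end{equation}

We remove these blocks one at a time. Suppose that one occupies $(x_n,y_n)$, and let $\hat{\m M}$ be the rest of $\m M$. Write $\m R\in\mathcal U(\m M)$ as
$\m R=\big(\begin{smallmatrix}\m R_{11}&\vect u\\ \vect v^\top&r\end{smallmatrix}\big)$.
We have $r>-1$, since otherwise the range of $\m G_{\m R}$ contains $(\vect e_n,-\vect e_n)$, where the form equals $-4\gamma$.

For $0\le\theta<1$, multiply $x_n+y_n$ by $\sqrt{(1+\theta)/(1-\theta)}$ and divide $x_n-y_n$ by the same number. This map preserves $\m J$ and does not decrease the form $\m M$. It sends the range of $\m G_{\m R}$ to that of $\m G_{\m R(\theta)}$, where
\[
\m R(\theta)=\begin{pmatrix}
\m R_{11}-\dfrac{\theta\,\vect u\vect v^\top}{1+\theta r}&\dfrac{\sqrt{1-\theta^2}\,\vect u}{1+\theta r}\\[3mm]
\dfrac{\sqrt{1-\theta^2}\,\vect v^\top}{1+\theta r}&\dfrac{\theta+r}{1+\theta r}
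\end{pmatrix}.
\]
Thus $\m R(\theta)\in\mathcal U(\m M)$. The formula extends continuously to $\m R(1)=\diag(\hat{\m R},1)$, with $\hat{\m R}=\m R_{11}-\vect u\vect v^\top/(1+r)$.

For nonzero $\vect z\in\R^{n-1}$ and $x_n=-\vect v^\top\vect z/(1+r)$, we have $\m R(\vect z,x_n)=(\hat{\m R}\vect z,-x_n)$. Hence
\[
\vect z^\top\m G_{\hat{\m R}}^\top\hat{\m M}\m G_{\hat{\m R}}\vect z-4\gamma x_n^2>0,
\]
and $\hat{\m R}\in\mathcal U(\hat{\m M})$. Conversely, for each $\hat{\m R}\in\mathcal U(\hat{\m M})$, the matrix $\diag(\hat{\m R},1)$ lies in $\mathcal U(\m M)$ and is fixed by the deformation. So $\mathcal U(\m M)$ deformation retracts onto a copy of $\mathcal U(\hat{\m M})$.

On that copy, the block multiplies $\Delta$ by $4\gamma>0$. It contributes one positive eigenvalue for every $t$, so $\m M$ and $\hat{\m M}$ have the same $\kappa$. By induction we reach Step~1, or the trivial case $n=0$, where the solution set is a point and $\kappa\equiv0$.

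\emph{Step 3: arbitrary $\m M$.} Assume $\kappa\ge0$. Put $\m D=\diag(1,\dots,2n)$ and $\m M_\epsilon=\m M-\epsilon\m D$, with associated $\kappa_\epsilon$ and $\cZ_\epsilon$. The discriminant of the characteristic polynomial of $\m J\m M_\epsilon$ is a nonzero polynomial in $\epsilon$, because $\m J\m D$ has distinct eigenvalues. So Step~2 applies to $\m M_\epsilon$ for all small $\epsilon>0$.

The $n$-th largest eigenvalue of $\m M-t\m J$ is positive and tends to $+\infty$ with $|t|$, so it is bounded away from zero. Thus $0\le\kappa_\epsilon\le\kappa$ for small $\epsilon$. By Lemma~\ref{lem:top}(2), the inclusions
\[
\mathcal U(\m M_\epsilon)\subseteq\mathcal U(\m M),\qquad\{\kappa_\epsilon>j\}\subseteq\{\kappa>j\}
\]
are homotopy equivalences for small $\epsilon$. This proves (1) and (2).

For (3), choose $t_0<\dots<t_{m_0}$, one in each component of $\cZ$. Each component of $\{\kappa>0\}$ contains exactly one component of $\{\kappa_\epsilon>0\}$, so these points also represent the components of $\cZ_\epsilon$. For small $\epsilon$, both $\m R$ and $\m R'$ lie in $\mathcal U(\m M_\epsilon)$, and replacing $\m M$ by $\m M_\epsilon$ does not change the signs of the $\Delta(t_k)$. Hence (3) for $\m M_\epsilon$ implies (3) for $\m M$.\hfill\qed
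\end{pf}

We return to the ellipsoids. If $\cX_\beta\ne\emptyset$, then $\rho(\beta)>0$, as this is a diagonal entry of $\m F_{\m R}(\beta)$. When $\rho(\beta)>0$, the Schur complement of the middle entry of $\m K(\beta,t)$ has the form $\m M_\beta-t\m J$, and
\begin{equation}\label{eq:schur}
\cX_\beta=\mathcal U(\m M_\beta),\qquad\kappa_\beta(t)=\nu_+(\m K(\beta,t))-n-1 .
\end{equation}
Here $\kappa_\beta$, and later $\cZ_\beta$, are the objects attached to $\m M_\beta$. Moreover, $\det(\m L_{\m R}^\top\m K(\beta,t)\m L_{\m R'})=\rho(\beta)\Delta(t)$. Theorem~\ref{th:qmi} thus describes every $\cX_\beta$, and it yields our test.

\begin{theorem}\label{th:test}
There is $\m R\in\On$ with $\m R\cE\subseteq\cE_0$ if and only if there is $\beta\in(0,1]$ such that
\begin{equation}\label{eq:test}
s\,\big(\Theta(\beta s)-\Theta_0(s)\big)\ge0
\end{equation}
for every real $s$ at which both terms are defined.
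\end{theorem}
\begin{pf}
Fix $\beta>0$. We claim that $\m F_{\m R}(\beta)\succeq\m 0$ for some $\m R\in\On$ exactly when
\begin{equation}\label{eq:inertia}
\nu_-(\m K(\beta,t))\le n\quad\text{for all }t\in\R.
\end{equation}
Necessity holds because $\m L_{\m R}$ has rank $n+1$. Conversely, \eqref{eq:inertia} forces $\rho(\beta)\ge0$, since otherwise $\m K$ is negative definite on $\{\vect y=\vect 0\}$ for large $t$. For $\epsilon>0$, the matrix $\m K+\epsilon\m I$ then has a positive middle entry and at least $n+1$ positive eigenvalues for all $t$. Theorem~\ref{th:qmi}, applied to its Schur complement, gives $\m R\in\On$ with $\m L_{\m R}^\top(\m K+\epsilon\m I)\m L_{\m R}\succ\m 0$. The claim follows from the compactness of $\On$ as $\epsilon\to0$.

The inequality in \eqref{eq:inertia} is a closed condition on $t$. It is therefore enough to check it at the values $t=1/s$ for which both $n\times n$ diagonal blocks of $\m K$ are invertible. For either sign of $s$, these blocks together have $n-N(\beta s)+N_0(s)$ negative eigenvalues. Their scalar Schur complement is the stationary value of the form at $w=1$. By \eqref{eq:lagr}, it equals
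\[
z(s)=\big(\ell(\beta s)-\ell_0(s)\big)/s .
\]
So $\nu_-\le n$ exactly when $N(\beta s)>N_0(s)$, or when $N(\beta s)=N_0(s)$ and $z(s)\ge0$. This is \eqref{eq:test}, because two arctangents differ by less than $\pi$ and both counts vanish for $s<0$. Lemma~\ref{lem:S} completes the proof.\hfill\qed
\end{pf}

\begin{remark}
If $\cE_0$ is the unit ball, then $\ell_0(s)=-s$, and $N_0(s)=n$ for $s>1$. Letting $s$ decrease to $1$ in \eqref{eq:test} gives $\beta\ge1/\lambda_1$ and $\ell(\beta^+)\ge-1$, which is the condition of \citet{calbert}. The other branches matter only for containers without this rotational symmetry.\hfill$\triangle$
\end{remark}

\subsection{Consequences of Theorem~\ref{th:qmi}}
We first release the pivot. Express each ellipsoid in a positively oriented principal frame at its center, with the semi-axes in nonincreasing order. Let $h_i$ be the number of semi-axes of $\cE_0$ that are strictly longer than the $i$-th semi-axis of $\cE$.

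\begin{corollary}\label{cor:free}
The space of rigid placements
\[
\{(\m R,\vect d)\in\SOn\times\R^n:\m R\cE+\vect d\subset\Int{\cE_0}\}
\]
is nonempty if and only if $h_i\ge i$ for all $i$. It is then homotopy equivalent to $\cY\cap\SOn$ and has $2^{k-1}$ components, where $k=\#\{i:h_i=i\}$. Two placements are joined by a contact-free motion if and only if their rotation matrices have leading principal minors of the same sign for every order $i$ with $h_i=i$.
\end{corollary}
\begin{pf}
If $(\m R,\vect d)$ is a placement, then so is $(\m R,-\vect d)$ by central symmetry, and so is $(\m R,\theta\vect d)$ for $|\theta|\le1$ by convexity. The space therefore deformation retracts onto $\{\m R\in\SOn:\m P\succ\m R^\top\m P_0\m R\}$. Proposition~\ref{prop:diag} applies.\hfill\qed
\end{pf}

In dimension three, the possibilities are:
\begin{itemize}[leftmargin=*]
\item $h=(1,2,3)$: four points;
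\item $h=(1,3,3)$ or $(2,2,3)$: two circles;
\item $h=(2,3,3)$: a torus;
\item $h=(3,3,3)$: the whole group $\mathrm{SO}(3)$.
\end{itemize}

With a fixed pivot, a motion may have to change its multiplier along the way. We therefore need labels for the components of $\cX_\beta$ that are consistent over the open set
\[
\cB\coloneqq\{\beta:\cX_\beta\ne\emptyset\}=\{\beta\in(0,1):\rho(\beta)>0,\ \kappa_\beta\ge0\}.
\]

The Lanczos process, restarted when it breaks down, gives $\m V,\m V_0\in\On$ with two properties. The matrices $\m V^\top\m P\m V$ and $-\m V_0^\top\m P_0\m V_0$ are tridiagonal with nonnegative off-diagonal entries. The vectors $-\m P\vect c$ and $\m P_0\vect c_0$ are nonnegative multiples of the first columns of $\m V$ and $\m V_0$, respectively.

Let $\m T$ be $\diag(\m V,1,\m V_0)$ with its first $n$ columns reversed. Then $\m T^\top\m K(\beta,t)\m T$ is tridiagonal with nonnegative off-diagonal entries for all $\beta>0$ and all $t$. Put
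\[
\eta=(-1)^{n(n-1)/2}\det\m V,\qquad\omega=(-1)^n\eta\det\m V_0 .
\]
For $\beta\in\cB$, let $\Sigma_\beta$ be the group of locally constant functions $\cZ_\beta\to\{-1,1\}$ that equal $1$ on the leftmost component.

\begin{corollary}\label{cor:labels}
For $\beta\in\cB$ and $t\in\cZ_\beta$, the positive eigenspace of $\m K(\beta,t)$ has an orthonormal basis $\m W$ for which all maximal minors of $\m T^\top\m W$ are nonnegative. The sign
\[
\sigma_{\beta,\m R}(t)\coloneqq\eta\,\sign\det(\m W^\top\m L_{\m R}),\qquad\m R\in\cX_\beta,
\]
is well defined and jointly continuous in $(\beta,t,\m R)$. The map $\m R\mapsto\sigma_{\beta,\m R}$ induces a bijection from the components of $\cX_\beta$ onto $\Sigma_\beta$. Finally, $\cX_\beta$ meets $\SOn$ if and only if $\kappa_\beta\not\equiv0$ or $\omega=1$.
\end{corollary}
\begin{pf}
Let $\m T^\top\m K\m T$ act as a derivation on the exterior power $\bigwedge^{n+1}\R^{2n+1}$. In the standard basis this action is symmetric and has nonnegative off-diagonal entries, since moving an index to an unused neighbor needs no reordering. Its eigenvalues are the sums of $n+1$ eigenvalues of $\m K$. For $t\in\cZ_\beta$ we have $\nu_+(\m K)=n+1$, so the largest sum is simple.

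By the Perron--Frobenius theorem, the corresponding unit eigenvector can be taken nonnegative. It is then unique and depends continuously on $(\beta,t)$. Its entries are the maximal minors of $\m T^\top\m W$ for a suitably oriented $\m W$. With Lemma~\ref{lem:frames}, this proves the first two assertions.

As $t\to-\infty$, we have $\m K/|t|\to\diag(\m I,0,-\m I)$. The oriented range of $\m W$ thus tends to that of the first $n+1$ columns of $\m T$, and $\det(\m W^\top\m L_{\m R})\to\eta$. As $t\to+\infty$, it tends to that of the last $n+1$ columns, and the determinant tends to $(-1)^n\det\m V_0\det\m R$. Hence $\sigma_{\beta,\m R}\in\Sigma_\beta$, and its value on the rightmost component of $\cZ_\beta$ is $\omega\det\m R$.

By Lemma~\ref{lem:frames}, $\sigma_{\beta,\m R}\,\sigma_{\beta,\m R'}=\sign\Delta$. Theorem~\ref{th:qmi}(3) shows that the induced map on components is injective. It is bijective because both sets have $2^{m_0}$ elements. If $\kappa_\beta\not\equiv0$, both signs occur on the rightmost component, so both determinants occur. If $\kappa_\beta\equiv0$, then $\cZ_\beta=\R$, and $\det\m R=\omega$ throughout $\cX_\beta$.\hfill\qed
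\end{pf}

\section{Algorithm and Examples}\label{sec:algo}
\subsection{Implementation details}
Let all data be rational. By Descartes' rule, the inertia of $\m K(\beta,t)$ is determined by the signs of the coefficients of its characteristic polynomial. We take a cylindrical algebraic decomposition of the $(\beta,t)$-plane adapted to these coefficients, to $\rho(\beta)$, and to $\beta(1-\beta)$. It cuts $\cB$ into \emph{cells}, which are points and open intervals.

Over a cell $I$, the set $\{(\beta,t):t\in\cZ_\beta\}$ is a disjoint union of bands $\varphi(\beta)\le t\le\psi(\beta)$. Their bounds are continuous semialgebraic functions or are infinite. The groups $\Sigma_\beta$, $\beta\in I$, are thereby identified with one vector space $\Sigma_I$ over the field $\mathbb F_2$, of dimension at most $n$.

Let $\beta'\in\cB$ be an endpoint of an open cell $I$. The finite bounds of the bands are at most $\|\m M_\beta\|$ in absolute value. Being semialgebraic, they have limits at $\beta'$. By the lower semicontinuity of $\nu_+$, each band tends to a nonempty interval, possibly a point, of $\cZ_{\beta'}$. Evaluating a sign function on these intervals defines a linear map
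\begin{equation}\label{eq:maps}
\Sigma_{\beta'}\longrightarrow\Sigma_I .
\end{equation}
Let $\mathcal G$ be the graph with vertices $(I,\sigma)$, $\sigma\in\Sigma_I$, in which each vector is joined to its images under the maps \eqref{eq:maps}. For $\m R\in\cX_\beta$ and $\beta\in I$, we call $(I,\sigma_{\beta,\m R})$ the \emph{label} of $(\m R,\beta)$.

\begin{lemma}\label{lem:graph}
Matrices $\m R\in\cX_\beta$ and $\m R'\in\cX_{\beta'}$ lie in the same component of $\cX$ if and only if the labels of $(\m R,\beta)$ and $(\m R',\beta')$ are connected in $\mathcal G$.
\end{lemma}
\begin{pf}
Since $\m F_{\m R}(\beta)$ is affine in $\beta$, Lemma~\ref{lem:top}(1) allows us to replace $\cX$ by $\cT=\{(\m R,\beta):\m R\in\cX_\beta\}$. The points of $\cT$ with a given label $(I,\sigma)$ form a relatively open subset of $\On\times I$. By Corollary~\ref{cor:labels}, this subset has a nonempty connected fiber over each $\beta\in I$, so it is connected.

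By the continuity of $\sigma$, all points near a point of $\cT$ carry its label or an image of that label under \eqref{eq:maps}. The component of $\mathcal G$ containing the label is thus locally constant on $\cT$. Conversely, every edge of $\mathcal G$ is realized in $\cT$ by fixing $\m R$ and moving the multiplier slightly off a point cell.\hfill\qed
\end{pf}

The graph $\mathcal G$ can have exponentially many vertices, but we need not list them. Over one component of $\cB$, the maps \eqref{eq:maps} form a zigzag of vector spaces. A zigzag admits \emph{barcode bases}: each map sends every basis vector to a basis vector or to zero, and sends no two to the same basis vector. Such bases can be computed with polynomially many field operations \citep{carlsson,jacquard}.

A \emph{bar} is a maximal chain of corresponding basis vectors, and it spans consecutive cells. A vector of $\Sigma_I$ is then a set $S$ of bars spanning $I$. A map into a neighboring cell deletes from $S$ the bars that do not span that cell. The \emph{window} of $S$ is the set of cells spanned by all its bars. The window of $\emptyset$ consists of all cells in the given component of $\cB$. Algorithm~\ref{algo} reduces each label to a normal form.

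\begin{algorithm2e}[t]
Compute the cells of $\cB$ and the maps \eqref{eq:maps}\;
Find rational $\beta,\beta'$ with $\m R\in\cX_\beta$ and $\m R'\in\cX_{\beta'}$\;
\If{$\beta,\beta'$ lie in different components of $\cB$}{\Return false\;}
Write both labels as sets of bars $S_1,S_2$\;
\For{$k=1,2$}{
\While{a map \eqref{eq:maps} goes from a cell in the window of $S_k$ to a cell outside it}{
replace $S_k$ by its image under that map\;}}
\Return whether $S_1=S_2$\;
\caption{Test whether $\m R,\m R'\in\cX$ are joined by a contact-free rotation.}\label{algo}
\end{algorithm2e}

\begin{proposition}\label{prop:correct}
Algorithm~\ref{algo} is correct, and each of its two while loops stops after at most $n$ iterations.
\end{proposition}
\begin{pf}
The vertices $(I,S)$ with $I$ in the window of $S$ are connected to one another. Each iteration therefore stays in one component of $\mathcal G$, and it deletes at least one bar. If the two final sets agree, the labels are connected.

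Conversely, let $S^*$ be a final set. Consider a vertex $(I,S)$ with $S\supseteq S^*$, so that $I$ is in the window of $S^*$, and a neighbor $(I',S')$. If the map goes from $I'$ to $I$, then $S'\supseteq S\supseteq S^*$. If it goes from $I$ to $I'$, the stopping rule puts $I'$ in the window of $S^*$, and again $S'\supseteq S^*$. So every vertex of the component contains $S^*$. Two final sets in one component thus contain each other. Lemma~\ref{lem:graph} concludes the proof.\hfill\qed
\end{pf}

\subsection{Performances}
We use the following classical fact. In a fixed number of variables, a cylindrical algebraic decomposition can be computed in time polynomial in the number, degrees and bit sizes of the input polynomials. This includes its sample points and signs and, in the plane, its adjacencies \citep{schwartz,basu}.

\begin{theorem}\label{th:algo}
For rational data, the following questions can be decided deterministically in time polynomial in $n$ and in the bit size of the input:
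\begin{enumerate}
\item whether some $\m R\in\On$, or some $\m R\in\SOn$, satisfies $\m R\cE\subseteq\cE_0$, and likewise for $\m R\cE\subset\Int{\cE_0}$;
\item whether two given rational matrices in $\cX$ are joined by a path in $\cX$.
\end{enumerate}
\end{theorem}
\begin{pf}
The coefficients of the characteristic polynomial of $\m K$ have degree at most $2n+1$ and polynomial bit size, and they can be found by interpolation. The decomposition and the maps \eqref{eq:maps} are thus computed in polynomial time. Up to normalization, the columns of $\m V$ and $\m V_0$ come from Gram--Schmidt orthogonalization of rational Krylov sequences, restarted at coordinate vectors. They and the signs $\eta,\omega$ are therefore computed in polynomial time too.

For inclusion in the interior, (1) now follows from the description of $\cB$ and Corollary~\ref{cor:labels}. By the compactness of the group, $\m R\cE\subseteq\cE_0$ is solvable exactly when $\m R\cE\subset\Int{\ellipsoid{\vect c_0}{\gamma\m P_0}}$ is solvable for every $\gamma\in(0,1)$. The sign $\omega$ does not depend on $\gamma$. A decomposition in the three variables $(\gamma,\beta,t)$ therefore decides this case.

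For (2), it remains to compute a label of a rational $\m R\in\cX$. The set $\{\beta:\m F_{\m R}(\beta)\succ\m 0\}$ is an interval between two roots of $\det\m F_{\m R}(\beta)$. Root isolation finds in it a rational $\beta$ of polynomial size. It also gives an algebraic point $t$, of polynomial size, in each component of $\cZ_\beta$.

Let $\m H$ be the $(2n+1)\times(n+1)$ Vandermonde matrix with $H_{ij}=i^{j-1}$. Its maximal minors are at least $1$. Those of $\m T^\top\m W$ are nonnegative and their squares sum to $1$. The Cauchy--Binet formula gives $\det(\m H^\top\m T^\top\m W)\ge1$. With the spectral projector $\bm\Pi=\m W\m W^\top$, we obtain
\begin{equation}\label{eq:compute}
\sigma_{\beta,\m R}(t)=\eta\,\sign\det(\m H^\top\m T^\top\bm\Pi\m L_{\m R}).
\end{equation}

Since $\m K\preceq\|\m K\|\bm\Pi$, the square of this determinant is at least $\det\m F_{\m R}(\beta)/\|\m K\|^{n+1}$. Since $\m L_{\m R}^\top\m L_{\m R}\preceq2\m I$, the spectral gap defining $\bm\Pi$ is at least $\lambda_{\min}(\m F_{\m R}(\beta))/2$. Both bounds exceed $2^{-q}$ for some $q$ polynomial in the input size. Approximations of $\m T$ and $\bm\Pi$ to polynomially many bits can thus be computed in polynomial time, and they determine \eqref{eq:compute}. Proposition~\ref{prop:correct} completes the proof.\hfill\qed
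\end{pf}

For a fixed orientation the valid multipliers form an interval, and bisection applies. Here $\cB$ can be disconnected, even in the plane. Let $\cE$ be centered at the pivot with semi-axes $19/5$ and $2$. Let $\cE_0$ be centered at $(6,0)$ with semi-axes $10$ and $5$. Both major axes are horizontal. As $\vect c=\vect 0$, Schur complements show that $\m R\in\cX_\beta$ exactly when
\[
\m R\m P^{-1}\m R^\top\prec\beta\Big(\m P_0^{-1}-\frac{\vect c_0\vect c_0^\top}{1-\beta}\Big),
\]
where $\m P^{-1}=\diag(14.44,4)$. For $\beta=2/5$, $1/2$ and $3/5$, the right-hand side equals
\[
\diag(16,10),\quad\diag(14,12.5),\quad\diag(6,15).
\]
The identity lies in $\cX_{2/5}$ and the quarter turn lies in $\cX_{3/5}$, while $\cX_{1/2}$ is empty. So $\cE$ fits in both orientations but cannot be turned from one to the other about the pivot. By Corollary~\ref{cor:free}, it can once the pivot is released.

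Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{th:algo}(1) does not extend to two inclusions.

\begin{proposition}\label{prop:hard}
It is NP-hard to decide whether some $\m R\in\On$ satisfies two given inclusions $\m R\cE_1\subseteq\cE_1'$ and $\m R\cE_2\subseteq\cE_2'$, even if all four ellipsoids are centered at the origin. The same holds for $\SOn$.
\end{proposition}
\begin{pf}
Take $\cE_1=\cE_1'=\ellipsoid{\vect 0}{\diag(1,\dots,n)}$. The volumes are equal, so the first inclusion is an equality, and it holds exactly for diagonal sign matrices $\m R$. Given $\vect a\in\mathbb Z^n$, let $\cE_2$ and $\cE_2'$ have the inverse shape matrices $\m I+\vect a\vect a^\top$ and $\m I+\|\vect a\|^2(\m I-\vect 1\vect 1^\top/n)$. The second inclusion holds exactly when $\vect 1^\top\m R\vect a=0$. This is the partition problem. For $\SOn$, append a zero entry to $\vect a$.\hfill\qed
\end{pf}

\subsection{Applications in Control Theory}
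Theorem~\ref{th:qmi} also serves as an elimination lemma for an orthogonal unknown. Consider the system $\vect x^+=\m A\vect x+\m B\vect u$ with $\vect x,\vect u\in\R^n$. We look for a lossless feedback $\vect u=\m R\vect x$, $\m R\in\On$, under which a given Lyapunov function $\vect x^\top\m S\vect x$ strictly decreases. The admissible gains form the set $\mathcal U(\m M)$ with
\[
\m M=\begin{pmatrix}\m S-\m A^\top\m S\m A&-\m A^\top\m S\m B\\-\m B^\top\m S\m A&-\m B^\top\m S\m B\end{pmatrix}.
\]
The function $\kappa$ is lower semicontinuous, vanishes near infinity, and changes only at real eigenvalues of $\m J\m M$. A gain therefore exists if and only if $\nu_+(\m M-t\m J)\ge n$ at each of these at most $2n$ eigenvalues.

Given two admissible gains, at most $n$ values of $\Delta$ decide whether one can be tuned continuously into the other through admissible gains. The same Lyapunov function is valid along the whole path, so the closed loop stays stable at any tuning speed.

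\section{Conclusion and Future Work}
The scalar functions that test the inclusion of two ellipsoids in a ball also decide whether an orthogonal map sends one into the other. For each multiplier, the contact-free orientations have the homotopy type of an iterated sphere bundle. Following their components as the multiplier varies decides the existence of a contact-free rotation between two orientations in polynomial time, in every dimension.

We have not implemented the algorithm or optimized its exponent, and a fast floating-point version would be useful. With a fixed pivot, we determined the components of $\cX$ and the homotopy type of each $\cX_\beta$, but not the homotopy type of their union. This remains open.

\end{document}
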